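# Exact Tail Conditions for the Local Power of Tests Based on Repeatedly Integrated Quantile Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests based on the repeatedly integrated quantile metrics $\Delta_{n,p}$ are known to be consistent under finite first moments. We determine when they detect alternatives at the root-sample-size scale. Let $n\ge2$ and $1\le p<\infty$, let the two sample sizes be comparable, and let the reference distribution $F$ be nondegenerate with an integrable negative part. No density is assumed. Suppose that

$$\mathsf EX_-^2<\infty\qquad\text{and}\qquad\int_0^\infty x^{2p-1}\{1-F(x)\}^{(2n-3)p+2}\,\mathrm dx<\infty .$$

Then the exact permutation test has limiting power above its level against every quadratic-mean-differentiable local alternative with unequal scores. If either condition fails, its power is asymptotically equal to its size against all such alternatives, and no other critical value computed from the pooled sample changes this. For symmetric distributions with a finite mean, the criterion reduces to finite variance for all these $n$ and $p$. The conditions also admit distributions under which the scaled statistic diverges, so local power survives beyond the range of the usual null limit theorem.

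## 1 Introduction

A two-sample test intended for heavy-tailed data should retain some power against differences of the order of the sampling error. Rank tests do so without moment assumptions. For a test built from a probability metric the question is less clear. The metric may be finite, and the test consistent, while a few extreme observations dominate the statistic under every relabelling.

Zou, Guan, Yuan and Feng (2026) introduced the metrics $\Delta_{n,p}$, which are $L^p$ distances between quantile functions integrated $n-1$ times. For $n\ge2$, they proved consistency of the permutation test under finite first moments. Their local power formula (Corollary 3.7) needs much more: a twice differentiable distribution function, an integrability condition that excludes even the normal law, and an assumed limit for the permutation distribution. We ask how far these assumptions can be relaxed before local power disappears.

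The closest result is due to Beare and Kaji (2026), who characterize weak convergence of the once-integrated quantile process. In $L^1$, which corresponds to $(n,p)=(2,1)$, their conditions are $\mathsf EX_-^2<\infty$ and $\int_0^\infty(1-F)^{3/2}<\infty$. Such a characterization does not decide whether a test has power, because a divergent statistic may converge after centering. That phenomenon is familiar for Wasserstein and correlation statistics (de Wet and Venter, 1972; del Barrio, Giné and Matrán, 1999; del Barrio, Giné and Utzet, 2005). Boistard and del Barrio consider contiguous alternatives for the centered quadratic Wasserstein statistic. Janssen (2000) shows that any test has almost flat power outside a finite-dimensional set of directions. Our question is when the power is flat in every direction.

We make three contributions, all for $n\ge2$, $p<\infty$ and $\mathsf EX_-<\infty$. First, if either of two explicit tail conditions fails, no calibration from the pooled sample gives power against any regular local alternative. The proof assumes no regular variation and uses no limit law for the statistic. Second, if both conditions hold and $F$ is nondegenerate, we obtain the local power function of the exact permutation test and show that it increases strictly in every nonnull direction. The conditions are therefore necessary and sufficient. Third, for integrable laws with an infinite lower second moment, and for $n\ge3$ or $p\le2$, we extend the lower bound for the exact test to all alternatives within root-sample-size $W_1$ distance. This covers the mirror image of the Pareto experiment of Zou et al. (2026).

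Section 2 introduces the tests and the tail conditions. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

*Notation.* We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The variable $X$ has distribution function $F$ and left-continuous quantile function $Q$. The norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $\Rightarrow$ denotes weak convergence. The process $B$ is a standard Brownian bridge. Its Cameron–Martin space $\mathcal H$ consists of the absolutely continuous $h$ with $h(0)=h(1)=0$ and $|h|_{\mathcal H}:=\|h'\|_2<\infty$.

## 2 Integrated quantile tests and tail conditions

### 2.1 Test statistic and local alternatives

Throughout, $n\ge2$ is an integer, $1\le p<\infty$ and $0<\alpha<1$. We observe independent i.i.d. samples $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$, where $K=N+M\to\infty$ and $N/K\to\lambda\in(0,1)$. Put $r=(NM/K)^{1/2}$ and

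$$D_K(u)=\frac r{(n-2)!}\int_0^u(u-z)^{n-2}\{\widehat F_X^{-1}(z)-\widehat F_Y^{-1}(z)\}\,\mathrm dz,\qquad T_K=\|D_K\|_p .$$

Thus $T_K$ is $r$ times the empirical $\Delta_{n,p}$ distance.

A *pooled critical value* $c_K$ is a measurable function of the pooled order statistics and, possibly, of independent randomization. The associated test rejects when $T_K>c_K$. The *exact permutation test* takes $c_K$ to be the $(1-\alpha)$ quantile of $T_K$ over all relabellings. Monte Carlo permutation tests, pooled bootstrap tests and deterministic thresholds also have this form.

**Definition 2.1.** A *regular local alternative* at $F$ is a sequence of sampling distributions $(F_{X,K},F_{Y,K})$ such that

$$\int\Big[r\big(\sqrt{\mathrm dF_{X,K}}-\sqrt{\mathrm dF}\big)-\tfrac12s_X\sqrt{\mathrm dF}\Big]^2\to0$$

for a mean-zero score $s_X\in L^2(F)$, and likewise for $F_{Y,K}$ with a score $s_Y$. It is *nonnull* if $s_X\ne s_Y$ in $L^2(F)$. Its *drift* is

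$$h(u)=\int_0^u(s_Y-s_X)(Q(v))\,\mathrm dv,\qquad h\in\mathcal H .$$

These are the usual Pitman alternatives. They include location and scale changes of order $1/r$ in families with finite Fisher information. Let $\mathsf P_K$ be the law of the data under the alternative. Let $\overline{\mathsf P}_K$ be the matching null law, under which both samples come from $(NF_{X,K}+MF_{Y,K})/K$.

### 2.2 Tail conditions

Our standing assumption is $\mathsf EX_-<\infty$. It is exactly what makes the population integrated quantiles finite on $[0,1)$. Set

$$\gamma=n-\tfrac32+\tfrac1p,\qquad\text{so that}\qquad 2p\gamma=(2n-3)p+2 .$$

**Condition L (Lower tail).** $\mathsf EX_-^2<\infty$.

**Condition U (Upper tail).** $\displaystyle\int_0^\infty x^{2p-1}\{1-F(x)\}^{2p\gamma}\,\mathrm dx<\infty$.

If $1-F(x)\asymp x^{-\tau}$, Condition U holds exactly when $\tau>1/\gamma$. The table lists the four statistics used by Zou et al. (2026).

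| $(n,p)$ | Integrand in Condition U | Critical index $1/\gamma$ |
|---|---|---|
| $(2,1)$ | $x(1-F)^3$ | $2/3$ |
| $(2,2)$ | $x^3(1-F)^4$ | $1$ |
| $(3,1)$ | $x(1-F)^5$ | $2/5$ |
| $(3,2)$ | $x^3(1-F)^8$ | $1/2$ |

## 3 Local power and asymptotic theory

### 3.1 A lower bound for every pooled calibration

**Theorem 3.1 (Loss of local power).** *Suppose that $\mathsf EX_-<\infty$ and that at least one of Conditions L and U fails. Then, for every regular local alternative at $F$ and every sequence of pooled critical values,*

$$\mathsf P_K(T_K>c_K)-\overline{\mathsf P}_K(T_K>c_K)\longrightarrow0 .$$

*In particular, the exact and Monte Carlo permutation tests of level $\alpha$ satisfy $\limsup_K\mathsf P_K(\text{reject})\le\alpha$.*

The conclusion holds along the full sequence of sample sizes, however large the scores are. The distribution may be discrete, and its tails may oscillate or be heavier than every power.

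### 3.2 The power function under the tail conditions

Define

$$Rf(u)=\frac1{(n-2)!}\int_{(0,u)}(u-v)^{n-2}f(v)\,\mathrm dQ(v).$$

Under Condition L, $G=RB$ exists on $(0,1)$ as a mean-square integral. It need not belong to $L^p(0,1)$.

**Theorem 3.2 (Asymptotic local power).** *Let $F$ be nondegenerate and satisfy Conditions L and U. For every $h\in\mathcal H$, the limit*

$$\Lambda_h=\lim_{b\uparrow1}\int_0^b\big\{|G(u)+Rh(u)|^p-\mathsf E|G(u)|^p\big\}\,\mathrm du$$

*exists in probability. The law of $\Lambda_0$ is continuous and has a unique $(1-\alpha)$ quantile $c_\alpha$. Moreover:*

(i) *There are constants $\kappa_K$, not depending on the alternative, such that $T_K^p-\kappa_K\Rightarrow\Lambda_h$ under every regular local alternative with drift $h$. The power of the exact permutation test converges to $\Pi(h):=\mathsf P(\Lambda_h>c_\alpha)$.*

(ii) *If the alternative is nonnull, $\theta\mapsto\Pi(\theta h)$ increases strictly from $\alpha$ to $1$ on $[0,\infty)$.*

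(iii) *If $\int_0^\infty x^{p-1}\{1-F(x)\}^{p\gamma}\,\mathrm dx=\infty$, then $T_K\to\infty$ in probability when both samples come from $F$.*

Part (i) requires neither smoothness nor an assumption on the permutation distribution. Under the additional condition in (iii), $T_K$ has no null limit, but the test keeps its power. Heuristically, the $j$-th dyadic layer of the upper tail contributes about $d_j^p$ to the mean of $T_K^p$ and $d_j^{2p}$ to its variance, for a sequence $d_j$ defined in Section S1.3. Calibration removes the mean, so only the variance matters.

The two theorems give the following characterization.

**Corollary 3.3 (Dichotomy).** *Let $F$ be nondegenerate with $\mathsf EX_-<\infty$. For the exact permutation test, the following are equivalent:*

(a) *the upper limit of the power exceeds $\alpha$ for some regular local alternative;*

(b) *the power has a limit exceeding $\alpha$ for every nonnull regular local alternative;*

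(c) *Conditions L and U hold.*

### 3.3 Alternatives measured in Wasserstein distance

The quantile perturbations considered by Zou et al. (2026) need not be contiguous to the null. The next result includes such alternatives.

**Proposition 3.4.** *Let $n\ge3$ or $p\le2$. Suppose that $\mathsf E|X|<\infty$ and $\mathsf EX_-^2=\infty$. If*

$$W_1(F_{X,K},F)+W_1(F_{Y,K},F)=O(1/r),$$

*then the upper limit of the power of the exact permutation test is at most $\alpha$.*

## 4 Examples

**Symmetric distributions.** Since $\gamma>1/2$, a finite variance implies Condition U. For symmetric $F$ with a finite mean, the criterion is therefore finite variance, whatever the values of $n\ge2$ and $p<\infty$. Consider Student's distribution with degrees of freedom in $(1,2]$. None of these tests detects a location shift $c/r$, for any fixed $c$, although the Wilcoxon test has nontrivial power.

**Changing the sign of the data.** Zou et al. (2026) simulate a Pareto law of index $3/2$ against the scale factor $1+c/r$. They report power up to $0.904$ at $c=1.2$ and $N=M=500$. Now multiply all observations by $-1$. The $W_1$ distance between the two laws is $3c/r$, so Proposition 3.4 applies. For every fixed $c$, the exact versions of all four tests then have limiting power at most $\alpha$.

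**The upper boundary.** Let $X\ge0$ and $1-F(x)\asymp x^{-1/\gamma}(\log x)^{-\beta}$. The exact test has local power precisely when $\beta>1/(2p\gamma)$. For

$$\frac1{2p\gamma}<\beta\le\frac1{p\gamma},$$

it has local power although $T_K\to\infty$ under the null. When $(n,p)=(2,1)$, this range is $1/3<\beta\le2/3$. In the same range, Beare and Kaji (2026) show that the integrated quantile process converges in the weaker Alexiewicz norm but not in $L^1$.

## 5 Conclusion

For $n\ge2$, $p<\infty$ and nondegenerate laws with an integrable negative part, Conditions L and U mark exactly how far the regular local power theory of these tests extends. Further integration relaxes the upper-tail requirement but leaves the lower second moment necessary. We have not treated $p=\infty$, nor determined the slower detection rates that apply when the conditions fail.

## Supplementary Material

Put $m=n-2$. The statistic and the conditions are translation invariant, so we assume $Q(1/2)=0$. The letters $C$ and $c$ denote positive constants independent of $K$ and of running indices. We write $\|\cdot\|_{(q)}$ for the $L^q(\mathsf P)$ norm.

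Besides the Cameron–Martin theorem, Anderson's inequality and the log-concavity of Gaussian measures (Bogachev, 1998), we use three standard results.

* **Esseen (1968).** For independent $\zeta_i$ with independent copies $\zeta_i'$, and $A>0$,
$$\sup_z\mathsf P\Big(\Big|\sum_i\zeta_i-z\Big|\le A\Big)\le C\Big[\sum_i\mathsf E\min\{1,(\zeta_i-\zeta_i')^2/A^2\}\Big]^{-1/2}.$$
* **Ranga Rao (1962).** Weak convergence in $\mathbb R^d$ to an absolutely continuous law is uniform over convex Borel sets.
* **Efron and Stein (1981).** If $Z$ is a square-integrable function of independent variables and $Z_i$ does not depend on the $i$-th one, then $\mathsf{Var}Z\le\sum_i\mathsf E(Z-Z_i)^2$. Its use for a centered distance follows del Barrio and Loubes (2019).

### S1 Preliminary results

#### S1.1 Representation

Under the null law $\mathsf P$, write $X_i=Q(U_i)$ and $Y_j=Q(V_j)$ with independent uniform variables. Let $\mathbb U$ and $\mathbb V$ be their empirical distribution functions, and put $\beta_K=r(\mathbb V-\mathbb U)$. Let $\mathcal Z_K$ be generated by the ordered pooled uniforms and any external randomization.

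The measure $\nu=\mathrm dQ$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. Put $k(u,z)=(u-z)^m\mathbf 1\{z<u\}/m!$ and $k_0=k(\cdot,0)$. For an interval $I$, define

$$D_K^I(u)=r\int_I\int_{\mathbb U(v)}^{\mathbb V(v)}k(u,z)\,\mathrm dz\,\nu(\mathrm dv),\qquad R^If(u)=\int_Ik(u,v)f(v)\,\nu(\mathrm dv).$$

Since $\widehat F_X^{-1}(z)-\widehat F_Y^{-1}(z)=\int[\mathbf 1\{\mathbb U<z\}-\mathbf 1\{\mathbb V<z\}]\,\mathrm d\nu$, we have $D_K=D_K^{(0,1)}$.

The map $z\mapsto k(\cdot,z)$ is uniformly continuous into $L^p$, and $\|\beta_K\|_\infty=O_{\mathsf P}(1)$. Hence, for $I$ bounded away from $0$ and $1$,

$$\|D_K^I-R^I\beta_K\|_p=o_{\mathsf P}(1).\tag{S1}$$

Also, for $b<b_1<1$, the function $D_K^{(b_1,1)}$ vanishes on $(0,b)$ with probability tending to one.

Given an interval $[a,b]$, let $f^\circ$ equal $f$ minus its linear interpolant on $[a,b]$, and zero elsewhere. Then $B^\circ$ is a Brownian bridge on $[a,b]$, independent of $B-B^\circ$. Let $\mathcal G_K$ be generated by $\mathcal Z_K$ and the values of $\mathbb U,\mathbb V$ on $[0,a]\cup[b,1]$. Given $\mathcal G_K$, the labels of the points in $(a,b]$ are uniformly arranged. The invariance principle for exchangeable variables (Billingsley, 1968, Theorem 24.1) and the Glivenko–Cantelli theorem give

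$$\beta_K^\circ\Rightarrow B^\circ\quad\text{conditionally on }\mathcal G_K,\text{ in probability}.\tag{S2}$$

For $[a,b]=[0,1]$, this says that $\beta_K\Rightarrow B$ conditionally on $\mathcal Z_K$.

#### S1.2 The lower tail

For $0<a\le1/2$, put

$$\xi_K^a=\int_{(0,a)}\beta_K\,\mathrm d\nu,\qquad V(a)=\iint_{(0,a)^2}(v\wedge z)\,\nu(\mathrm dv)\nu(\mathrm dz)=\mathsf E(Q(a)-X)_+^2 .$$

The processes $B$ and $\beta_K$ have covariance $v\wedge z-vz\in[0,v\wedge z]$. Therefore

$$\mathsf E(\xi_K^a)^2\le V(a),\qquad\mathsf{Var}\int_{(0,a)}fB\,\mathrm d\nu\le V(a)\quad\text{for }0\le f\le1 .\tag{S3}$$

Under Condition L, this defines $G$ and shows that $\sup_u\mathsf{Var}\,R^{(0,a)}B(u)\to0$ as $a\downarrow0$. For $h\in\mathcal H$, the integral $Rh$ converges absolutely, because $\int_{(0,1/2)}|h|\,\mathrm d\nu\le\int_0^{1/2}|h'Q|<\infty$.

**Lemma S1.** *Suppose that $\mathsf EX_-<\infty$ and $0<a\le1/2$.*

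(i) *For each $a'>0$, the supremum of $|D_K^{(0,a)}-\xi_K^ak_0|$ on $[a',1]$ has mean bounded in $K$. If $n\ge3$ or $p\le2$, so does its $L^p(0,1)$ norm.*

(ii) *Under Condition L, for each $b<1$, $(\beta_K,D_K|_{(0,b)})\Rightarrow(B,G|_{(0,b)})$ conditionally on $\mathcal Z_K$, in probability. The second coordinate is taken in $L^p(0,b)$.*

(iii) *Suppose Condition L fails. For the bridge on $[a_1,a]$, $\mathsf{Var}\int B^\circ\mathrm d\nu\to\infty$ as $a_1\downarrow0$. Moreover, $\mathsf P(|\xi_K^a-z_K|\le A)\to0$ for every $A>0$ and all $\mathcal Z_K$-measurable $z_K$.*

*Proof.* Suppose a seminorm satisfies $\|k(\cdot,z)-k_0\|\le Cz^\vartheta$ with $0<\vartheta\le1/2$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathsf E\|D_K^{(0,a)}-\xi_K^ak_0\|\le C\int_{(0,a)}\mathsf E\big[|\beta_K|(\mathbb U+\mathbb V)^\vartheta\big]\mathrm d\nu\le C\int_{-\infty}^{Q(a)}F(x)^{1/2+\vartheta}\,\mathrm dx .$$

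For the norms in (i) we may take $\vartheta=1/2$, and the last integral is at most $\mathsf EX_-$.

For any $L^p$ norm we may take $\vartheta=1/(2p)$. Under Condition L, $F(x)\le Cx^{-2}$ for $x<0$, so the integral is again finite. With (S3), this gives $\sup_K\mathsf E\|D_K^{(0,a)}\|_p\to0$ as $a\downarrow0$. Now (S1) and (S2) prove (ii).

For (iii), the covariance of $B^\circ$ is nonnegative. As $a_1\downarrow0$, it converges on $(0,a/2)^2$ to a function that is at least $(v\wedge z)/2$. Since $V(a/2)=\infty$, Fatou's lemma proves the first claim. The variable $\xi_K^a-\int\beta_K^\circ\,\mathrm d\nu$ is $\mathcal G_K$-measurable. By (S2), the upper limit of the stated probability is thus at most $A(\mathsf{Var}\int B^\circ\mathrm d\nu)^{-1/2}$. Let $a_1\downarrow0$. ∎

#### S1.3 The upper tail

Let $\mu$ be the image of $\nu$ under $v\mapsto1-v$. For $j,l\ge1$, put

$$I_j=(2^{-j-1},2^{-j}],\qquad d_j=2^{-j\gamma}\mu(I_j),\qquad\bar d_l=\sum_j2^{-|j-l|/p}d_j .$$

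For $t>0$, let $\phi_t(s)=s^{m+1/2}\min(1,s/t)^2$ and

$$\sigma(t)=\int_{(t,1/2]}(s-t)^m\sqrt s\,\mu(\mathrm ds)\ \le\ \rho(t)=\int_{(0,1/2]}\phi_t\,\mathrm d\mu .$$

Both functions are nonincreasing. For $t\in I_l$, direct comparison gives

$$\int_{I_j}\phi_t\,\mathrm d\mu\le C2^{l/p}2^{-|j-l|/p}d_j,\qquad\rho(t)\le C2^{l/p}\bar d_l .\tag{S4}$$

Under Condition L, (S3) and Minkowski's inequality give

$$\|G(1-t)\|_{(q)}\le C_q\{1+\sigma(t)\}.\tag{S5}$$

**Lemma S2.**

(i) *For $q\ge1$, $\int_0^\infty x^{q-1}(1-F)^{q\gamma}\,\mathrm dx<\infty$ if and only if $\sum d_j^q<\infty$. Thus Condition U means $\sum d_j^{2p}<\infty$.*

(ii) *If $\sum d_j^p<\infty$, then $\|D_K^{[1/2,1)}\|_p=O_{\mathsf P}(1)$.*

(iii) *Under Conditions L and U, there are constants $\kappa_{K,b}$ such that, for every $\delta>0$,*

$$\lim_{b\uparrow1}\sup_K\mathsf P\Big(\Big|\int_b^1|D_K|^p-\kappa_{K,b}\Big|>\delta\Big)=0 .$$

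*Moreover, $\int_0^b(|G|^p-\mathsf E|G|^p)$ converges in mean as $b\uparrow1$.*

*Proof.* (i) Let $x_j=Q(1-2^{-j})$. On $[x_j,x_{j+1})$ we have $1-F\in I_j$. The integral is therefore comparable to

$$\sum_j2^{-jq\gamma}(x_{j+1}^q-x_j^q)\asymp\sum_j(2^{-j\gamma}x_j)^q .$$

Since $2^{-j\gamma}x_j=\sum_{i<j}2^{-(j-i)\gamma}d_i$, Young's inequality proves the claim.

(ii) Fix $\varepsilon\in(0,1/2)$ and let $\widetilde D=D_K^{[1/2,1-\varepsilon/K]}$. It equals $D_K^{[1/2,1)}$ with probability at least $1-\varepsilon$. Below, constants may depend on $\varepsilon$ and $q$, and $s,s'$ range over $[\varepsilon/K,1/2]$. Put

$$S(s)=\max\{1-\mathbb U(1-s),\,1-\mathbb V(1-s)\},\qquad\omega_t(s)=S(s)^m\min\{1,S(s)/t\}^2 .$$

Rosenthal's inequality for binomial variables gives $\|S(s)\|_{(q)}\le Cs$ and $\|\beta_K(1-s)\|_{(q)}\le C\sqrt s$. Hence $\|\omega_t(s)\|_{(q)}\le Cs^{-1/2}\phi_t(s)$. Since $k(1-t,z)\le\omega_t(s)$ for $z\ge1-S(s)$,

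$$\|\widetilde D(1-t)\|_{(q)}\le\int\big\|\beta_K(1-s)\omega_t(s)\big\|_{(q)}\,\mu(\mathrm ds)\le C\rho(t).\tag{S6}$$

If $\sum d_j^p<\infty$, then $\int_0^1\rho^p<\infty$ by (S4). This proves (ii).

(iii) Let $Z=\int_J|\widetilde D(1-t)|^p\mathrm dt$ for an interval $J\subset(0,2^{-l_0}]$. Let $Z_i$ be its value when $U_i$ is replaced by $1/4$. This replacement changes $\widetilde D(1-t)$ by at most

$$\delta_i(t)=\frac rN\int\mathbf 1\{U_i>1-s\}\,\omega_t(s)\,\mu(\mathrm ds).$$

Set $\Gamma(t,t')=\sum_i\delta_i(t)\delta_i(t')$. As $r^2\le N$, we have $\Gamma(t,t')\le\iint S(s\wedge s')\omega_t(s)\omega_{t'}(s')\,\mu(\mathrm ds)\mu(\mathrm ds')$. Therefore

$$\|\Gamma(t,t')\|_{(q)}\le C\iint\frac{s\wedge s'}{\sqrt{ss'}}\,\phi_t(s)\phi_{t'}(s')\,\mu(\mathrm ds)\mu(\mathrm ds')\le C\rho(t)\rho(t').$$

Put $\Theta(t)=\{|\widetilde D(1-t)|+\Gamma(t,t)^{1/2}\}^{p-1}$. Then $|Z-Z_i|\le p\int_J\Theta\delta_i$ and $\|\Theta(t)\|_{(q)}\le C\rho(t)^{p-1}$. The same bounds hold for the second sample. The Efron–Stein and Hölder inequalities now yield

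$$\mathsf{Var}Z\le C\sum_{j,j'}2^{-|j-j'|/2}\tau_j\tau_{j'}\le C\sum_j\tau_j^2,\qquad\tau_j=\int_0^{2^{-l_0}}\rho(t)^{p-1}\int_{I_j}\phi_t\,\mathrm d\mu\,\mathrm dt .$$

By (S4),

$$\tau_j\le Cd_j\sum_{l\ge l_0}2^{-|j-l|/p}\,\bar d_l^{\,p-1}.$$

We have $d\in\ell^{2p}$ and $\bar d^{\,p-1}\in\ell^{2p/(p-1)}$. By the Young and Hölder inequalities, the right side is square summable in $j$ when $l_0=1$. Dominated convergence shows that $\mathsf{Var}Z\to0$ as $l_0\to\infty$, uniformly in $K$ and $J$.

It remains to restore the lower part. Lemma S1(i) and (S3) show that $\sup_{u\ge1/2}|D_K^{(0,1/2)}(u)|$ has bounded mean. Also, (S4) gives $\rho(t)=o(t^{-1/p})$, so

$$\int_0^\delta(1+\rho)^{p-1}\,\mathrm dt\le C\delta^{1/p}.\tag{S7}$$

Use (S6), (S7) and $\big||x+y|^p-|x|^p\big|\le C(|x|^{p-1}|y|+|y|^p)$. They show that adding $D_K^{(0,1/2)}$ changes $Z$ by an amount that tends to zero in probability as $l_0\to\infty$, uniformly in $K$. Chebyshev's inequality proves the first claim, with $\kappa_{K,b}$ a median of $\int_b^1|D_K|^p$, because $\varepsilon$ is arbitrary.

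For $J$ bounded away from zero, $Z$ converges weakly to the same functional of $R^{[1/2,1)}B$. By Fatou's lemma, the variance bound passes to this limit. By (S3), (S5) and (S7), adding $R^{(0,1/2)}B$ has a vanishing effect in mean. The centered Gaussian integrals are therefore Cauchy in mean. ∎

#### S1.4 Likelihood ratios

For $g\in C_c^\infty(0,1)$, put

$$e_K(g)=\exp\Big(\int g'\,\mathrm d\beta_K-\tfrac12|g|_{\mathcal H}^2\Big).$$

Hoeffding's lemma shows that each moment of $e_K(g)$ is bounded in $K$. If $g$ is supported in $(a,b)$, then $\int g'\mathrm d\beta_K=-\int g''\beta_K^\circ$. Hence $\mathsf E[e_K(g)\mid\mathcal G_K]\to1$ in probability, by (S2). By the Cameron–Martin theorem, tilting the conditional law by $e_K(g)$ changes the limit in (S2) to $B^\circ+g$.

**Lemma S3.** *Fix a regular local alternative with drift $h$, and let $\varepsilon>0$. There are $\mathcal Z_K$-measurable $\bar e_K\ge0$, bounded in $L^2$ and with $\mathsf E\bar e_K\to1$, having the following property. For every $g\in C_c^\infty(0,1)$ sufficiently close to $h$ in $\mathcal H$, and all events $E_K$ determined by the data and the randomization,*

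$$\limsup_K\big|\mathsf P_K(E_K)-\mathsf E[\mathbf 1_{E_K}\bar e_Ke_K(g)]\big|\le\varepsilon,\qquad\limsup_K\big|\overline{\mathsf P}_K(E_K)-\mathsf E[\mathbf 1_{E_K}\bar e_K]\big|\le\varepsilon .$$

*Proof.* The mixture defining $\overline{\mathsf P}_K$ has score $\lambda s_X+(1-\lambda)s_Y$. Let $\bar s$ be this score composed with $Q$. Local asymptotic normality (van der Vaart, 1998, Lemma 25.14) gives the following expansions of the likelihood ratios with respect to $\mathsf P$:

$$\log\overline{\mathcal L}_K=\frac1r\Big\{\sum_i\bar s(U_i)+\sum_j\bar s(V_j)\Big\}-\frac{\|\bar s\|_2^2}{2\lambda(1-\lambda)}+o_{\mathsf P}(1),$$

$$\log\mathcal L_K=\log\overline{\mathcal L}_K+\int h'\,\mathrm d\beta_K-\tfrac12|h|_{\mathcal H}^2+o_{\mathsf P}(1).$$

By contiguity, both ratios are uniformly integrable and the singular parts have vanishing mass.

Define $\log\bar e_K$ by the first expansion without its remainder, with $\bar s$ replaced by a bounded mean-zero approximation. The four variables $\mathcal L_K$, $\overline{\mathcal L}_K$, $\bar e_Ke_K(g)$ and $\bar e_K$ are uniformly integrable and have a joint lognormal limit. The limiting $L^1$ distances between corresponding variables tend to zero as the two approximations improve. ∎

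### S2 Proof of Theorem 3.1

The extreme observations cannot be approximated by a Gaussian process. We condition on them and treat their contribution as an unknown convex function of finitely many moments of the remaining data. We then find many independent sources of noise that leave those moments unchanged.

#### S2.1 Perturbations with vanishing moments

Let

$$\mathcal H_0=\Big\{g\in C_c^\infty(0,1):\int v^lg(v)\,\nu(\mathrm dv)=0\ \text{ for }0\le l\le m\Big\}.$$

If $g\in\mathcal H_0$ is supported in an interval, then $Rg$ vanishes outside that interval. The construction below is an averaged form of the divided differences that define B-splines.

**Lemma S4.** *Suppose that $\sum d_j^p=\infty$. Then $\sigma(t)\to\infty$ as $t\downarrow0$, and the following hold.*

(i) *For $f\in C_c^\infty(0,1)$ and $\varepsilon>0$, there is $g\in\mathcal H_0$ with $|f-g|_{\mathcal H}+\|Rf-Rg\|_p<\varepsilon$. In particular, $\mathcal H_0$ is dense in $\mathcal H$.*

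(ii) *If $\sum d_j^{2p}=\infty$, there are $g_i\in\mathcal H_0$ with $|g_i|_{\mathcal H}=1$, supported in disjoint intervals $J_i$ that tend to $1$, and Borel sets $E_i\subset J_i$ such that*

$$Rg_i(u)\ge c\,\sigma(1-u)\ \text{ on }E_i,\qquad w_i:=\int_{E_i}\sigma(1-u)^p\,\mathrm du>0,\qquad\sum_iw_i^2=\infty .$$

*Proof.* In this proof all functions are written in the reflected variables $s=1-v$ and $t=1-u$. Thus $m!\,Rf(t)=\int_{s>t}(s-t)^mf(s)\,\mu(\mathrm ds)$.

*Selecting scales.* Put $A_j=\int_{I_j}\sigma^p$, with $A_j=0$ for $j\le0$. Restricting the integral defining $\sigma$ to $I_{j-2}$ gives $A_j\ge cd_{j-2}^p$ for $j\ge3$. Hence $\sum A_j=\infty$, and $\sigma$ is unbounded.

Fix an integer $L$ with $2^{(m+1)p-L}\le1/2$. Call $t$ *good* if at least half of $\sigma(t)$ comes from $s\le2^{L+1}t$. If $t$ is not good, then $\sigma(t)\le2^{m+1}\sigma(2^Lt)$, because $s\le2(s-2^Lt)$ for $s>2^{L+1}t$. Let $A_j'$ be the integral of $\sigma^p$ over the good points of $I_j$. Then

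$$A_j\le A_j'+\tfrac12A_{j-L}.$$

Taking $\ell^1$ and $\ell^2$ norms over finite ranges shows that $\sum A_j'=\infty$, and that $\sum(A_j')^2=\infty$ in case (ii). Call $j\ge L+3$ *active* if $A_j'>0$.

Choose $\chi\in C_c^\infty(1/4,2^{L+2})$ with $0\le\chi\le1$ and $\chi=1$ on $[1/2,2^{L+1}]$. For $j\ge L+3$, put

$$\chi_j(s)=2^{-j/2}\chi(2^js),\qquad H_j=2^{-jm}\int\chi_j\,\mathrm d\mu .$$

The norm $|\chi_j|_{\mathcal H}$ does not depend on $j$. From the definitions,

$$R\chi_j(t)\ge c\,\sigma(t)\ \text{ for good }t\in I_j,\qquad\|R\chi_j\|_\infty\le CH_j,\qquad H_j\le C\sigma(2^{-j-3}).\tag{S8}$$

The first two bounds give $H_j\ge c\,\sigma(2^{-j})$ for active $j$. Therefore $H_j\to\infty$ along active indices, and

$$H_j\le CH_{j'}\quad\text{if }j'\text{ is active and }j'\ge j+3 .\tag{S9}$$

*Cancelling moments.* Take active indices $j_0<\dots<j_m$ with gaps of at least $L+5$. Let $S_0,\dots,S_m$ be independent, with $S_i$ having law proportional to $\chi_{j_i}\mu$. Then $S_{i+1}\le S_i/2$.

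Let $\mathcal V$ be the Vandermonde determinant of these nodes, which has constant sign, and let $P_i$ be their Lagrange basis polynomials. The product $\mathcal VP_i(s)$ does not depend on $S_i$. Multiply the interpolation formula by $\mathcal V$ and take expectations. For every polynomial $P$ of degree at most $m$, this gives

$$P(s)=\sum_{i=0}^mc_i(s)\,\mathsf EP(S_i),\qquad c_i(s)=\frac{\mathsf E[\mathcal VP_i(s)]}{\mathsf E\mathcal V}.$$

For $s\ge2^{L+2-j_0}$, we have $|P_i(s)|\le(2s/S_i)^m$, and hence $|c_i(s)|\le C(2^{j_i}s)^m$.

Suppose that $f\in C_c^\infty(0,1)$ vanishes below $2^{L+2-j_0}$. Set $b_i=\int c_if\,\mathrm d\mu\big/\int\chi_{j_i}\mathrm d\mu$. Then

$$g=f-\sum_{i=0}^mb_i\chi_{j_i}\in\mathcal H_0,\qquad|b_i|\le\frac C{H_{j_i}}\int s^m|f|\,\mathrm d\mu .\tag{S10}$$

For (i), fix $f$ and let $j_0\to\infty$. Then $b_i\to0$. By (S8), the functions $b_iR\chi_{j_i}$ stay uniformly bounded, and they vanish outside an interval whose length tends to zero.

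For (ii), choose a residue class modulo $L+5$ on which $\sum(A_j')^2=\infty$, and list its active members in increasing order. Choose a residue class of positions in this list, modulo $m+2$, on which the sum still diverges. For each selected $j$, apply (S10) to $f=\chi_j$, using the next $m+1$ members of the list.

By (S9), the coefficients $b_i$ are bounded, so $|g|_{\mathcal H}\le C$. The resulting functions are supported in disjoint intervals, and $Rg=R\chi_j$ on $I_j$. Normalize $g$, and take the good points of $I_j$ as its associated set. The claim follows from (S8). ∎

#### S2.2 A comparison lemma

**Lemma S5.** *Let $x,x'$ be real random variables and let $y$ have a density on $\mathbb R^d$, all on one probability space. The case $d=0$ is allowed. Suppose that $(x_K,y_K)$ converges weakly to $(x,y)$ under $\mathsf Q_K$, and to $(x',y)$ under $\mathsf Q_K'$. Then, for every $\eta>0$,*

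$$\limsup_K\sup_\Psi\big|(\mathsf Q_K-\mathsf Q_K')\{x_K+\Psi(y_K)\le0\}\big|\le\sup_\Psi\mathsf P\{|x+\Psi(y)|\le|x-x'|+\eta\},$$

*where $\Psi$ ranges over convex functions $\mathbb R^d\to\mathbb R$.*

*Proof.* Let $\zeta$ be independent and uniform on $(0,\eta)$. Under either sequence of laws, $(x_K\pm\zeta,y_K)$ has an absolutely continuous limit. The sets $\{(z,y):z+\Psi(y)\le0\}$ are convex. By Ranga Rao's theorem, both probabilities therefore lie between

$$\mathsf P\{\max(x,x')+\eta+\Psi(y)\le0\}\quad\text{and}\quad\mathsf P\{\min(x,x')-\eta+\Psi(y)\le0\},$$

up to an error that vanishes uniformly in $\Psi$. Subtracting these bounds proves the lemma. ∎

#### S2.3 Completion of the proof

We may assume $0\le c_K<\infty$. It suffices to find a set $\mathcal D\subset C_c^\infty(0,1)$, dense in $\mathcal H$, such that

$$\mathsf E\Big|\mathsf E\big[\mathbf 1\{T_K\le c_K\}\{e_K(g)-1\}\bigm|\mathcal Z_K\big]\Big|\longrightarrow0\qquad(g\in\mathcal D).\tag{S11}$$

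Indeed, these conditional expectations are bounded in $L^4$, so they then tend to zero in $L^2$. Multiplying by $\bar e_K$ and applying Lemma S3 proves the theorem. The assertion about permutation tests follows because they have level $\alpha$ under $\overline{\mathsf P}_K$.

*Step 1: conditioning on the tails.* Fix $g$, and take $0<a'<a<1/2<b<b'\le1$ with $g$ supported in $(a,b)$. For the interval $[a,b]$, set

$$G_K^\circ=D_K^{[a,b]}-R^{[a,b]}(\beta_K-\beta_K^\circ),\qquad D_K^*=D_K-G_K^\circ .$$

The function $D_K^*$ is $\mathcal G_K$-measurable. By (S1) and (S2), $G_K^\circ\Rightarrow RB^\circ$ in $L^p$, conditionally on $\mathcal G_K$. After tilting by $e_K(g)$, the limit is $RB^\circ+Rg$.

With probability tending to one, the $\mathcal G_K$-measurable inequalities $\mathbb U(a),\mathbb V(a)>a'$ and $\mathbb U(b),\mathbb V(b)\le b'$ hold. Then $G_K^\circ$ vanishes on $(0,a')$ and is a polynomial of degree at most $m$ on $(b',1)$. Let $y_K$ be the coefficient vector of this polynomial, omitted if $b'=1$. We obtain

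$$\{T_K\le c_K\}=\{x_K+\Psi_K(y_K)\le0\},\qquad x_K=\int_{a'}^{b'}|D_K^*+G_K^\circ|^p,\tag{S12}$$

where $\Psi_K$ is a $\mathcal G_K$-measurable convex function.

Whenever $b'<1$ below, we will have $g\in\mathcal H_0$ and $\sum d_j^p=\infty$. The first property means that tilting does not change the limit $y$ of $y_K$. The second lets us choose $(a,b)$ to contain at least $m+1$ support points of $\nu$. Then $y$ has a density, since it is an invertible linear image of the nondegenerate Gaussian vector $(\int v^lB^\circ\mathrm d\nu)_{0\le l\le m}$.

Conditioning on $\mathcal G_K$ instead of $\mathcal Z_K$ can only increase the left side of (S11). We bound this larger quantity.

*Step 2: Condition L holds and Condition U fails.* Take $\mathcal D=\mathcal H_0$, and let $g\in\mathcal D$ be supported in a compact interval $J_0\subset(0,1)$. Discard finitely many of the $g_i$ from Lemma S4(ii), so that $J_i\cap J_0=\emptyset$ and $\sigma(1-u)\ge1$ on every $E_i$. Fix $i_*$, let $(a,b)$ contain $J_0,\dots,J_{i_*}$, and take $b'<1$.

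By Lemma S1(ii), $D_K^*\Rightarrow G^*:=G-RB^\circ$ in $L^p(a',b')$, and $G^*$ is independent of $B^\circ$. The conditional laws in Step 1 converge in probability to nonrandom limits. Skorokhod's representation therefore lets us apply Lemma S5 pathwise, with $\eta=1$. By Fatou's lemma, the upper limit in (S11) is at most

$$\mathsf E\sup_\Psi\mathsf P\big\{|x+\Psi(y)|\le|x-x'|+1\bigm|G^*\big\},\tag{S13}$$

where

$$x=\int_{a'}^{b'}|G|^p,\qquad x'-x=\int_{J_0}\big(|G+Rg|^p-|G|^p\big).$$

The law of $x'-x$ does not depend on $i_*$.

The functions $g_1,\dots,g_{i_*}$ are orthonormal in $\mathcal H$. Write $B^\circ=B^\perp+\sum_{i\le i_*}\zeta_ig_i$, where the $\zeta_i$ are independent standard normal variables, independent of $(G^*,B^\perp)$. Put $G^\perp=G^*+RB^\perp$.

Each $Rg_i$ vanishes outside $J_i$. So conditioning on $(G^*,B^\perp)$ fixes both $y$ and $x'-x$, while

$$x=\text{constant}+\sum_{i\le i_*}\varphi_i(\zeta_i),\qquad\varphi_i(z)=\int_{J_i}|G^\perp+zRg_i|^p .$$

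The summands are conditionally independent, and each $\varphi_i$ is convex.

Fix $A\ge1$, and call $i$ *favorable* if $\int_{E_i}|G^\perp|^p\le A^pw_i$. Conditional Jensen's inequality and (S5) give $\mathsf E\int_{E_i}|G^\perp|^p\le Cw_i$. Hence $i$ is unfavorable with probability at most $CA^{-p}$.

Since $\|Rg_i\|_{L^p(E_i)}\ge cw_i^{1/p}$, there is $z_0=z_0(A)$ such that every favorable $i$ satisfies

$$\|G^\perp\pm z_0Rg_i\|_{L^p(E_i)}\ge(A+1)w_i^{1/p}.$$

The set $J_i\setminus E_i$ contributes a nonnegative amount to a second difference of $\varphi_i$, by convexity. It follows that

$$\varphi_i(z_0)+\varphi_i(-z_0)-2\varphi_i(0)\ge2w_i .$$

Thus $\varphi_i$ has slope at least $w_i/z_0$ on $[z_0,\infty)$, or slope at most $-w_i/z_0$ on $(-\infty,-z_0]$. In either case, $\varphi_i(\zeta_i)$ and an independent copy differ by at least $w_i$ with probability at least $c(A)>0$.

Let $\Sigma=\sum_{i\le i_*}\min(1,w_i)^2$. By Markov's inequality, favorable indices carry at least half of $\Sigma$, except on an event of probability at most $CA^{-p}$. Apply Esseen's inequality conditionally on $(G^*,B^\perp)$. It bounds (S13) by

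$$CA^{-p}+\mathsf P(|x-x'|>A)+C(A)\,\Sigma^{-1/2}.$$

Since $\Sigma\to\infty$ as $i_*\to\infty$, letting $i_*\to\infty$ and then $A\to\infty$ proves (S11).

*Step 3: Condition L fails.* There are two cases.

* If $\sum d_j^p=\infty$, put $\mathcal D_0=\mathcal H_0$ and take $b'<1$.
* If $\sum d_j^p<\infty$, put $\mathcal D_0=C_c^\infty(0,1)$ and take $b'=1$.

Define

$$\ell(g)=\int_0^1k_0^{p-1}Rg=\int\psi g\,\mathrm d\nu,\qquad\psi(v)=\int_0^1k_0(u)^{p-1}k(u,v)\,\mathrm du .$$

The function $\psi$ is bounded below by a positive constant on $[0,1/2]$. For the bridge on $[a_1,1/2]$, the standard deviation of $\ell(B^\circ)$ is the supremum of $\ell$ over the $\mathcal H$-unit ball of $C_c^\infty(a_1,1/2)$. By Lemma S1(iii) and the nonnegativity of the covariance, it tends to infinity as $a_1\downarrow0$.

So $\ell$ is unbounded on $C_c^\infty(0,1)$ for the $\mathcal H$ norm. In the first case, Lemma S4(i) shows that it is also unbounded on $\mathcal H_0$. The kernel of an unbounded linear functional is dense. Hence $\mathcal D=\{g\in\mathcal D_0:\ell(g)=0\}$ is dense in $\mathcal H$.

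Fix $g\in\mathcal D$. Choose $(a,b)$ to contain also the support of some $g_*\in\mathcal D_0$ with $\ell(g_*)\ne0$. Write $\xi=\xi_K^a$, which is $\mathcal G_K$-measurable. Lemma S1(iii) gives $|\xi|\to\infty$ in probability. Lemma S1(i) and (S1), together with Lemma S2(ii) when $b'=1$, give

$$\|D_K^*-\xi k_0\|_{L^p(a',b')}=O_{\mathsf P}(1).$$

In (S12), subtract $\int_{a'}^{b'}|D_K^*|^p$ from $x_K$ and divide by $p|\xi|^{p-1}$. Adjusting $\Psi_K$ accordingly preserves its convexity and measurability. With $f_\theta=(D_K^*+\theta G_K^\circ)/|\xi|$, the new $x_K$ equals

$$\int_0^1\int_{a'}^{b'}|f_\theta|^{p-1}\operatorname{sgn}(f_\theta)\,G_K^\circ\,\mathrm du\,\mathrm d\theta=\operatorname{sgn}(\xi)\int_{a'}^{b'}k_0^{p-1}G_K^\circ+o_{\mathsf P}(1).$$

To justify the last equality, note that $f_\theta-\operatorname{sgn}(\xi)k_0\to0$ in $L^p$, in probability and uniformly in $\theta$. For $p>1$, apply Hölder's inequality. For $p=1$, use $k_0>0$ and the tightness of $G_K^\circ$ in $L^1$.

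For either sign of $\xi$, the conditional limit of $x_K$ is thus $x=\pm\int_{a'}^{b'}k_0^{p-1}RB^\circ$. Tilting changes this limit by $\pm\ell(g)=0$, because $Rg$ vanishes outside $(a',b')$. Shifting $B^\circ$ by $g_*$ changes $x$ and leaves $y$ fixed, so the conditional Gaussian law of $x$ given $y$ has positive variance.

Lemma S5 with $x'=x$ now bounds the upper limit in (S11) by $C\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

### S3 Proof of Theorem 3.2

*Step 1: convergence.* Lemma S2(iii) defines $\Lambda_0$. The law of $B+h$ is equivalent to that of $B$, so $\Lambda_h$ also exists and is the same functional evaluated at $B+h$.

Apply Lemma S1(ii) on $(0,b)$ and Lemma S2(iii) on $(b,1)$, and let $b=b_K\uparrow1$ sufficiently slowly. This produces constants $\kappa_K$ such that

$$(\beta_K,\,T_K^p-\kappa_K)\Rightarrow(B,\Lambda_0)\quad\text{conditionally on }\mathcal Z_K,\text{ in probability}.\tag{S14}$$

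*Step 2: the limit law.* The sublevel sets of $f\mapsto\int_0^b|f|^p$ are convex. By log-concavity of Gaussian measures, each approximation to $\Lambda_0$ has a log-concave distribution function, and hence so does $\Lambda_0$. This function is strictly increasing where its values lie in $(0,1)$. It is continuous except possibly at the left endpoint $c_0$ of the support. We now exclude an atom at a finite $c_0$.

By (S5) and (S7), $\int_0^1|G|^{p-1}<\infty$ almost surely. For $g\in C_c^\infty(0,1)$, the function $Rg$ is bounded, and $\Lambda_g\ge c_0$ almost surely by equivalence of laws. On the event $\{\Lambda_0=c_0\}$ we therefore have, almost surely,

$$\int_0^1\big(|G+Rg|^p-|G|^p\big)\ge0 .\tag{S15}$$

By separability and uniform approximation, this holds simultaneously for all continuous $g$ with compact support.

Take $g=-f_\delta B$, where $f_\delta$ is continuous, $0\le f_\delta\le1$, $f_\delta=1$ on $[\delta,1-\delta]$, and $f_\delta=0$ outside $[\delta/2,1-\delta/2]$. By (S3), $\int_0^{1-\delta}|G+Rg|^p\to0$ in mean as $\delta\downarrow0$.

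On $(1-\delta,1)$, the centered Gaussian variable $Rg(u)$ has standard deviation at most $C+\rho(\delta/2)=o(\delta^{-1/p})$. With (S5) and (S7), this shows that the part of (S15) over $(1-\delta,1)$ tends to zero in mean.

Hence $G=0$ almost everywhere on the event $\{\Lambda_0=c_0\}$. But $F$ is nondegenerate, so $\int_0^bG$ is a nondegenerate normal variable for $b$ near $1$. The event therefore has probability zero.

*Step 3: proof of (i).* The permutation distribution is the null conditional law given $\mathcal Z_K$. By (S14) and Step 2, its quantile satisfies $c_K^p-\kappa_K\to c_\alpha$ in probability. For $g\in C_c^\infty(0,1)$, (S14) and the Cameron–Martin theorem then give

$$\mathsf E\big[\mathbf 1\{T_K>c_K\}\,\bar e_Ke_K(g)\big]\to\mathsf P(\Lambda_g>c_\alpha).$$

As $g\to h$ in $\mathcal H$, the law of $B+g$ converges to that of $B+h$ in total variation. Lemma S3 thus gives the power formula. Replacing the rejection event by $\{T_K^p-\kappa_K\le z\}$ gives the asserted weak convergence.

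*Step 4: proof of (ii).* The $(m+1)$-th distributional derivative of $Rh$ is $h\nu$. If it vanishes, then

$$h(F(x))=\int_{(-\infty,x]}(s_Y-s_X)\,\mathrm dF=0$$

for almost every $x$, which forces $s_X=s_Y$. For a nonnull alternative we can therefore fix $b<1$ with $Rh\ne0$ in $L^p(0,b)$.

Apply Anderson's inequality on $(0,b')$ and let $b'\uparrow1$. Since the limit laws are continuous, $\Pi(\theta h)$ is nondecreasing for $\theta\ge0$.

Next split $\Lambda_{\theta h}$ into its parts over $(0,b)$ and $(b,1)$. The first tends to infinity almost surely as $\theta\to\infty$. By Anderson's inequality on $(b,b')$, the second is stochastically at least as large as it is at $\theta=0$. Hence $\Pi(\theta h)\to1$.

The Cameron–Martin formula shows that $\Pi(\theta h)$ is real analytic in $\theta$. A nonconstant, nondecreasing analytic function is strictly increasing. Finally, $\Pi(0)=\alpha$ by Step 2.

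*Step 5: proof of (iii).* By Lemma S2(i), $\sum d_j^p=\infty$. All covariances of $B$ are nonnegative. Keeping only the contribution of $I_{j-2}$ gives

$$\|G(1-t)\|_{(2)}\ge c\,2^{j/p}d_{j-2}\qquad(t\in I_j,\ j\ge3).$$

So $\int_0^b\mathsf E|G|^p\to\infty$ as $b\uparrow1$. The centered integral converges, and therefore $\int_0^b|G|^p\to\infty$ in probability. For each fixed $b$,

$$T_K^p\ge\int_0^b|D_K|^p\Rightarrow\int_0^b|G|^p .$$

This proves the claim. ∎

### S4 Proof of Proposition 3.4

Here $\gamma\ge1$, so $\sum d_j\le\sum2^{-j}\mu(I_j)\le2\mathsf EX_+<\infty$. Lemmas S1(i) and S2(ii) give, under the null,

$$T_K=\|k_0\|_p\,|\xi_K^{1/2}|+O_{\mathsf P}(1).$$

Let $c_K$ be the permutation quantile of the null data. Apply Lemma S1(iii) with $z_K=\pm c_K/\|k_0\|_p$. It follows that

$$\mathsf P(|T_K-c_K|\le A)\to0\quad\text{for every }A>0 .\tag{S16}$$

Generate the alternative data from the same uniforms, as $X_i'=F_{X,K}^{-1}(U_i)$ and $Y_j'=F_{Y,K}^{-1}(V_j)$. Put

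$$\Xi_K=\frac r{\min(N,M)}\Big(\sum_i|X_i'-X_i|+\sum_j|Y_j'-Y_j|\Big).$$

The Wasserstein assumption gives $\mathsf E\Xi_K=O(1)$.

Since $\Delta_{n,p}\le W_1$, the statistics computed from the two data sets differ by at most $\Xi_K$ under every relabelling. So do their permutation quantiles. Rejection for the alternative data thus implies $T_K>c_K-2\Xi_K$, and the power is at most

$$\alpha+\mathsf P(|T_K-c_K|\le2\Xi_K).$$

The last probability tends to zero by (S16) and the tightness of $\Xi_K$. ∎

## References

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Boistard, H. and del Barrio, E. (n.d.). Asymptotic power of goodness of fit tests based on Wasserstein distance. Conference abstract, Universidad de Valladolid.

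de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* 6, 135–149.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27, 1009–1071.

del Barrio, E., Giné, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* 11, 131–189.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47, 926–951.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

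Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28, 239–253.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 659–680.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zou, Z., Guan, M., Yuan, P. and Feng, S. (2026). Testing equality of distributions via repeatedly integrated quantile metrics under weak moment conditions. arXiv:2609.04935.
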